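# Limits of complex schema matching by Kernel Maximum Mean Discrepancy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** Borgwardt *et al.* (2006) used the Maximum Mean Discrepancy (MMD) to match the classes of two taxonomies one to one. They proposed extending the method to complex correspondences, in which a class of one taxonomy is a union of classes of the other. We ask how sensitive such a test can be when the correspondence is unknown.

**Results:** Let a fine schema have $K$ equally weighted classes with $m$ observations each. Let a coarse schema have $L$ classes, $2\le L\le K$, with $mK$ observations in total. The class distributions are arbitrary and may overlap. Put

$$\varepsilon=\frac1{\sqrt m}\,\min\left\{1,\sqrt{\frac{\log L}{\min\{m,\log K\}}}\right\}.$$

For large $K$, no test can distinguish an exact correspondence from schemas that have MMD at least $c\varepsilon$ under every correspondence. This holds whenever the kernel has a Gram matrix on $2\lceil\log L\rceil$ points whose smallest eigenvalue is bounded away from zero. Conversely, for $m\le K^{1/3}$ and every kernel bounded by one, we construct a test that detects a discrepancy of $C\varepsilon$, with $C$ independent of the kernel and the dimension.

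**Conclusions:** Under these conditions the optimal sensitivity is determined up to constant factors in all three parameters. For fixed $L$ and very many fine classes, accuracy $\eta$ takes order $1/\eta$ observations per class, whereas minimizing the empirical MMD takes order $1/\eta^2$. Our test attains the optimal rate but is not computationally efficient.

## 1 INTRODUCTION

### 1.1 Schema matching in data integration

Two laboratories often classify the same kind of object at different levels of detail. One may sort enzymes into a few functional groups, while the other uses thousands of small families. If they have no object in common, the relation between their schemas has to be inferred from the distributions of the data.

Borgwardt *et al.* (2006, Section 3.3) treated the one-to-one case by running a kernel two-sample test on each pair of classes. They suggested that MMD could also test whether a class corresponds to a combination of classes, and left this as a research topic.

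### 1.2 Testing an unknown correspondence

A given correspondence is easy to test. We pool the fine classes as it prescribes and estimate the MMD, with an error of order $\sqrt{L/(mK)}$. For fixed $L$, this tends to zero with the total number of observations.

We show that this rate is out of reach when the correspondence is unknown. For fixed $m$, a discrepancy of order $1/m$ can be undetectable however many classes are sampled. The undetectable discrepancy grows like $\sqrt{\log L}$ with the number of coarse classes, until it reaches order $1/\sqrt m$. The bound applies to every test, including tests that make no use of the kernel.

For $m\le K^{1/3}$ we also give a matching test. It rests on a result about means in Hilbert space: for data in the unit ball, the maximum of $L$ linear functionals of the mean, each of norm at most one, can be estimated from $m$ observations with bias $O(\sqrt{\log L}/m)$. This bound does not depend on the dimension, and it is optimal for $\log L\le m$.

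**Outline of this article** Section 2 states the problem and the theorems, and relates them to earlier work. Section 3 constructs the indistinguishable schemas. Section 4 builds the matching test, and Section 5 discusses the scope of the results.

## 2 MMD AND THE SCHEMA MATCHING PROBLEM

Let $k$ be a measurable positive definite kernel on $\mathcal X$ with $k(x,x)\le1$. Its reproducing kernel Hilbert space $\mathcal H$ is assumed separable, with unit ball $\mathcal B$ and feature map $\phi$. We write $[K]=\{1,\dots,K\}$. Logarithms are natural, and $c,C$ are positive absolute constants that may change from line to line.

DEFINITION 2.1. *A fine schema is a list $q_1,\dots,q_K$ of distributions on $\mathcal X$. A coarse schema is a distribution $p$ of labelled observations $(A,X)\in[L]\times\mathcal X$. A correspondence is a map $g:[K]\to[L]$, and it induces the coarse schema*

$$q_g=\frac1K\sum_{j=1}^K\delta_{g(j)}\otimes q_j .$$

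*Let $\mathcal F$ consist of the functions $h$ with $h(a,\cdot)\in\mathcal B$ for every $a\in[L]$. Put $\mu_j=\mathbf E_{q_j}\phi(X)$ and $\nu_a=\mathbf E_p[1\{A=a\}\phi(X)]$. The schema discrepancy is*

$$\Delta=\min_g\ \mathrm{MMD}[\mathcal F,p,q_g]=\min_g\ \sum_{a=1}^L\Big\|\nu_a-\frac1K\sum_{j:\,g(j)=a}\mu_j\Big\|.$$

When $g$ reproduces the class proportions, the sum is the weighted average of the MMDs between each coarse class and the union assigned to it.

We observe $m$ draws from each $q_j$ and $mK$ draws from $p$, all independent. The null hypothesis is that $p=q_g$ for some $g$. Throughout, $K\ge3$, $2\le L\le K$, and

$$D=\min\{m,\log K\},\qquad \varepsilon=\sqrt{\frac{\min\{D,\log L\}}{mD}}.$$

THEOREM 2.2. *There are absolute constants $c>0$ and $K_0$ such that the following holds for all $K\ge K_0$ and $m\ge1$. Suppose that the Gram matrix of some $2\lceil\log L\rceil$ points has smallest eigenvalue at least $\lambda>0$. Then, for every test, the worst-case Type I error and the worst-case Type II error against $\Delta\ge c\sqrt\lambda\,\varepsilon$ sum to at least $1-3K^{-1/3}$.*

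For the Gaussian kernel on $\mathbb R$, widely spaced points give $\lambda=1/2$ for every $L$. For fixed $L$, the theorem applies to any strictly positive definite kernel on a domain with enough points. This includes the string kernels of Borgwardt *et al.* (2006, Theorem 2.7), after rescaling.

THEOREM 2.3. *There is an absolute constant $C$ such that, for $m\le K^{1/3}$ and every kernel as above, some estimator $\hat\Delta$ satisfies $|\hat\Delta-\Delta|\le C\varepsilon$ with probability at least $0.95$, for all pairs of schemas. The test that rejects when $\hat\Delta>C\varepsilon$ therefore has level $0.05$, and power at least $0.95$ against $\Delta>2C\varepsilon$.*

Table 1 lists the three regimes.

**Table 1.** Smallest detectable discrepancy, up to constant factors

| Regime | Rate |
|---|---|
| $\log L\le m\le\log K$ | $\sqrt{\log L}\,/\,m$ |
| $\log K\le m$ | $\sqrt{\log L/(m\log K)}$ |
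| $m\le\log L$ | $1/\sqrt m$ |

The table assumes $K\ge K_0$, $m\le K^{1/3}$, and $\lambda$ bounded away from zero.

### 2.1 Witness functions

Both proofs use a dual description of $\Delta$. For $v=(v_1,\dots,v_L)\in\mathcal B^L$, define

$$f_v(\mu)=\max_a\langle v_a,\mu\rangle,\qquad \Psi(v)=\sum_a\langle v_a,\nu_a\rangle-\frac1K\sum_jf_v(\mu_j).$$

A positive value of $\Psi(v)$ rules out all correspondences at once.

LEMMA 2.4. *With $\Gamma=\sup_{v\in\mathcal B^L}\Psi(v)$, we have $\Gamma\le\Delta\le\Gamma+\sqrt{L/K}$.*

**Proof.** We may restrict each $v_a$ to the span of the $\mu_j$ and $\nu_a$. The minimax theorem gives

$$\Gamma=\min_w\sum_a\Big\|\nu_a-\frac1K\sum_jw_{ja}\mu_j\Big\|,$$

where each row $(w_{ja})_a$ ranges over probability vectors. Hence $\Gamma\le\Delta$.

Take a minimizing $w$ and draw each $g(j)$ independently from row $j$. Replacing $w_{ja}$ by $1\{g(j)=a\}$ changes the $a$th vector by a random vector of mean squared norm at most $K^{-2}\sum_jw_{ja}$. By Cauchy–Schwarz, the expected norms of these changes sum to at most $\sqrt{L/K}$. ∎

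### 2.2 Minimizing the empirical MMD

The obvious estimator $\hat\Delta_{\rm emp}$ replaces $\mu_j$ and $\nu_a$ in Definition 2.1 by sample means. The triangle inequality gives

$$\mathbf E|\hat\Delta_{\rm emp}-\Delta|\le\frac1K\sum_j\mathbf E\|\hat\mu_j-\mu_j\|+\sum_a\mathbf E\|\hat\nu_a-\nu_a\|\le\frac1{\sqrt m}+\sqrt{\frac L{mK}}\le\frac2{\sqrt m}.\tag{1}$$

This error need not decrease with $K$, because the correspondence can be fitted to noise. For example, let $\mathcal X=\{-1,1\}$ and $k(x,x')=xx'$, let $m$ be odd, and let every $q_j$ be uniform. To define $p$, draw $m$ uniform signs, take their majority as the label, and take the first sign as the observation. Then $\Delta$ is the expected absolute mean of $m$ signs, which is at least $1/\sqrt{3m}$. However, grouping the fine classes by their observed majorities shows that $\hat\Delta_{\rm emp}\to0$ in probability as $K\to\infty$.

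### 2.3 Related methods

Gretton *et al.* (2008) match attributes one to one by solving an assignment problem with empirical MMD costs. For a single pair of distributions, the inverse square root of the sample size is the minimax rate both for estimating MMD (Tolstikhin *et al.*, 2016; Cribeiro-Ramallo *et al.*, 2026) and for testing with it (Kim and Schrab, 2023). These results do not cover an unknown many-to-one correspondence.

The closest statistical results concern scalar parameters. Moment matching and polynomial approximation give sharp rates for nonsmooth functionals such as the $L_1$ norm (Lepski *et al.*, 1999; Cai and Low, 2011; Jiao *et al.*, 2018). The distribution of the biases of $K$ coins, each tossed $m$ times, can be learned in Wasserstein distance at rate $1/m+1/\sqrt{m\log K}$, for $m$ up to a small power of $K$ (Tian *et al.*, 2017; Vinayak *et al.*, 2019). Our rate has this form when $L=2$, and Section 3 uses the moment matching method of this literature.

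We go beyond these results in three ways. The lower bound holds against an exact null hypothesis, so testing is here as hard as estimation. The dependence on $L$ is determined, which requires a multivariate construction. Finally, the upper bound is free of dimension, whereas the multivariate guarantee of Tian *et al.* depends on it. High-dimensional bias reduction has been developed for smooth functionals (Koltchinskii and Zhilova, 2021), but $f_v$ is only Lipschitz.

Two ideas in Section 4 come from quantum algorithms, although our estimator uses ordinary samples. Encoding a real number $u$ by the phase $(1+iu)/(1-iu)$ is due to Kothari and O'Donnell (2023). Recovering a vector from a linear phase by a Fourier transform is due to Jordan (2005), and was applied to multivariate means by Cornelissen *et al.* (2022). In Section 3, obtaining limited independence from a linear code is standard (Alon *et al.*, 1986).

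## 3 INDISTINGUISHABLE SCHEMAS

We draw the fine classes from one of two priors. The priors share many moments, so the data cannot tell them apart. A convex function with at most $L$ affine pieces nevertheless has a larger mean under the first prior. Its pieces define a coarse schema that can be assembled only under that prior.

### 3.1 Two priors

LEMMA 3.1. *For every integer $t\ge1$ there are distributions $\omega_0,\omega_1$ on a set of at most $2t+1$ points of $\{0\}\cup\{y:1\le|y|\le t\}$ with equal moments up to degree $t$, such that $\omega_0(\{0\})\ge1/2$ and $\omega_1(\{0\})=0$.*

**Proof.** The Fejér kernel

$$W(\alpha)=\frac{\sin^2(t\alpha/2)}{t\sin^2(\alpha/2)}$$

is a nonnegative trigonometric polynomial of degree $t-1$, with mean one and $W(0)=t$. Put $\alpha_j=\pi j/(2t)$ for $0\le j<4t$. For each $j\equiv b\pmod 2$, let $\omega_b$ place mass $W(\alpha_j)/(2t)$ at $t\sin\alpha_j$.

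Each parity class consists of $2t$ equally spaced angles, and so averages every trigonometric polynomial of degree below $2t$ exactly. Apply this to $W(\alpha)(t\sin\alpha)^r$ for $0\le r\le t$. It shows that both measures have mass one and that their moments agree.

The index $j=0$ contributes mass $1/2$ at zero, and odd indices contribute none. Every nonzero value has modulus at least $t\sin(\pi/(2t))\ge1$. ∎

The next lemma combines $d$ such coordinates through a code. This multiplies the number of matched moments by order $d$.

LEMMA 3.2. *There are absolute constants $\gamma\in(0,1]$ and $d_0$ with the following property. Let $t\ge1$ be an integer, and let $d=1$ or $d\ge d_0$. Then there are distributions $\pi_0,\pi_1$ on a set $Y\subset[-t,t]^d$, with $0\in Y$ and $|Y|\le(2t+1)^d$, and a function $f=\max_a\ell_a$, such that:*

*(i) $\pi_0$ and $\pi_1$ have equal moments up to total degree $\gamma td$;*

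*(ii) $\ell_a(y)=\langle s_a,y\rangle+b_a$, where $s_a\in\{-1,0,1\}^d$ and $|b_a|\le d$;*

*(iii) there are two functions $\ell_a$ if $d=1$, and at most $3^d$ otherwise;*

*(iv) $\mathbf E_{\pi_0}f-\mathbf E_{\pi_1}f\ge d/48$.*

**Proof.** First let $d=1$. The means of

$$(1-|y|)_+=(y+1)_+-2y_++(y-1)_+$$

under $\omega_0$ and $\omega_1$ differ by at least $1/2$. Hence the means of one of the three hinge functions differ by at least $1/8$. Take that hinge as $f$, and take $\pi_0,\pi_1$ to be $\omega_0,\omega_1$ in the appropriate order.

Now let $d$ be large and put $r=\lfloor d/200\rfloor$. Choose $G\in\mathbb F_2^{d\times r}$ and $b\in\mathbb F_2^d$ uniformly and independently, and consider the multiset $\mathcal C=\{Gu+b:u\in\mathbb F_2^r\}$.

The probability that some set of at most $\gamma d$ rows of $G$ is dependent is at most $2^{-r}\sum_{i\le\gamma d}\binom di$. By Hoeffding's inequality, the probability that some word of $\mathcal C$ has fewer than $d/3$ ones is at most $2^re^{-d/18}$. Both bounds tend to zero if $\gamma$ is small enough. For $d\ge d_0$ we can therefore fix $\mathcal C$ so that every word has at least $d/3$ ones, and any $\lfloor\gamma d\rfloor\ge1$ coordinates of a random word are independent fair bits.

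Given a word $z$, draw $y_i\sim\omega_{z_i}$ independently. Let $\pi_0$ be the law of $y$ for $z$ uniform on $\mathcal C$, and $\pi_1$ its law for $z$ uniform on $\{0,1\}^d$. Let $Y$ be the $d$th power of the set in Lemma 3.1.

A monomial of degree at most $\gamma td$ has at most $\gamma d$ exponents greater than $t$. Its conditional mean given $z$ depends only on the corresponding bits. This proves (i).

Define

$$f(y)=\max_{z\in\mathcal C}\Big(\sum_{i:z_i=1}|y_i|+\sum_{i:z_i=0}\max\{|y_i|,1\}\Big).$$

Each affine piece selects one of $y_i$, $-y_i$ and $1$ in every coordinate, which gives (ii) and (iii). On $Y$ we have

$$f(y)=\sum_i\max\{|y_i|,1\}-\min_{z\in\mathcal C}\#\{i:z_i=1,\ y_i=0\}.$$

The sum has the same mean under both priors, since their marginals agree. Under $\pi_0$ the minimum is zero, as the word that generated $y$ shows.

Under $\pi_1$ the events $y_i=0$ are independent, each with probability at least $1/4$. For a fixed $z\in\mathcal C$, the count thus has mean at least $d/12$. By Chernoff's bound it falls below $d/24$ with probability at most $e^{-d/96}$. For large $d_0$ we have $2^re^{-d/96}\le1/2$, so the minimum has mean at least $d/48$. This proves (iv). ∎

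### 3.2 Construction

We now prove Theorem 2.2. Let $c_1\le1/2$ be a small absolute constant. Take

$$d=\lfloor\min\{c_1D,\tfrac12\log L\}\rfloor$$

if this number is at least $d_0$, and $d=1$ otherwise. Put

$$t=\Big\lceil\frac{5D}{\gamma d}\Big\rceil,\qquad\rho=\frac14\sqrt{\frac Dm}\le\frac14 .$$

Then $c\min\{D,\log L\}\le d\le\min\{D,\lceil\log L\rceil\}$ and $t\le6D/(\gamma d)$.

Lemma 3.2 supplies priors with equal moments up to degree $5D$, and a function $f$ with at most $L$ pieces. Moreover,

$$|Y|\le\Big(\frac{18D}{\gamma d}\Big)^d\le K^{1/10}.$$

For $d=1$ this holds because $D\le\log K$ and $K$ is large. Otherwise $d/D\le c_1$, and we choose $c_1$ so that $x\log(18/(\gamma x))\le1/10$ for $0<x\le c_1$.

Repeat pieces if necessary to obtain exactly $L$ of them. For each $y\in Y$, fix an index $a(y)$ with $f(y)=\ell_{a(y)}(y)$. Number the pieces so that $a(0)=1$.

**Fine schema** Name $2d$ of the given points $x_{i,+},x_{i,-}$, for $i\in[d]$. A class of type $y$ has distribution

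$$q^y(x_{i,\pm})=\frac{1\pm\rho y_i/t}{2d}.$$

Let $N=\lfloor K/2\rfloor$. In experiment $b\in\{0,1\}$, draw the types $y^1,\dots,y^N$ independently from $\pi_b$, and set $y^j=0$ for $j>N$. Put $q_j=q^{y^j}$.

**Coarse schema** Define the deterministic numbers

$$M_y=\max\{0,\lfloor N\pi_0(y)-K^{2/3}\rfloor\}.$$

In both experiments, put

$$p=\frac1K\Big[\delta_1\otimes\sum_{j=1}^Kq_j+\sum_{y\in Y}M_y(\delta_{a(y)}-\delta_1)\otimes q^y\Big].\tag{2}$$

This measure has total mass one and is nonnegative on labels other than 1. Since $\sum_yM_y\le N$, each of the $2d$ points $x$ satisfies

$$p(1,x)\ge\frac{(K-N)+N(1-\rho)-N(1+\rho)}{2dK}\ge\frac1{8d}.\tag{3}$$

Thus $p$ is a probability distribution for every choice of types.

### 3.3 Separation

**Experiment 0** By Chebyshev's inequality, type $y$ occurs fewer than $M_y$ times with probability at most $N\pi_0(y)K^{-4/3}$. With probability at least $1-K^{-1/3}$, every type therefore occurs at least $M_y$ times. In that case, send $M_y$ classes of each type $y$ to label $a(y)$, and all remaining classes to label 1. By (2), this correspondence satisfies $p=q_g$ exactly.

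**Experiment 1** Let $u_a\in\mathcal H$ be the function of least norm with

$$u_a(x_{i,\pm})=\pm s_{a,i}+\frac{\rho b_a}{td}.$$

These $2d$ values are bounded by 2, so $\|u_a\|^2\le8d/\lambda$. Hence $v_a=\sqrt{\lambda/(8d)}\,u_a$ lies in $\mathcal B$, and

$$\mathbf E_{q^y}v_a(X)=\kappa\,\ell_a(y),\qquad\kappa=\sqrt{\frac\lambda{8d}}\,\frac\rho{td}.\tag{4}$$

Put $h=f-\ell_1$. Then $0\le h\le4td$ on $Y$ and $h(0)=0$. The priors have equal first moments, so $\mathbf E_{\pi_0}h-\mathbf E_{\pi_1}h\ge d/48$. Equations (2) and (4) give

$$\Psi(v)=\frac\kappa K\Big[\sum_yM_yh(y)-\sum_{j\le N}h(y^j)\Big].$$

The first sum is at least $N\mathbf E_{\pi_0}h-4td|Y|(K^{2/3}+1)$. By Chebyshev's inequality, with probability at least $1-K^{-1/3}$, the second is at most $N\mathbf E_{\pi_1}h+4tdK^{2/3}$.

Since $t=O(\log K)$ and $|Y|\le K^{1/10}$, both error terms are $o(Kd)$, uniformly in $m$ and $L$. For $K\ge K_0$, Lemma 2.4 gives on this event

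$$\Delta\ge\Psi(v)\ge\frac{\kappa d}{100}\ge c\sqrt{\frac{\lambda d}{mD}}\ge c\sqrt\lambda\,\varepsilon .\tag{5}$$

### 3.4 Indistinguishability

The coarse schema depends on the fine types, so its sample also carries information about the prior. We account for both samples by changing the prior of one class at a time.

Fix $j\le N$ and condition on all other types. The data that depend on $y^j=y$ are the $m$ observations of class $j$ and the $mK$ coarse observations. Let $\Lambda_y$ be their likelihood ratio with respect to $y^j=0$. Let $\mathbf E_*$ denote expectation in that reference case, and let $p_*$ be its coarse schema. Independence gives

$$\mathbf E_*[\Lambda_y\Lambda_{y'}]=(1+\beta_1(y,y'))^m(1+\beta_2(y,y'))^{mK},$$

where

$$\beta_1=\sum_x\frac{(q^y-q^0)(x)\,(q^{y'}-q^0)(x)}{q^0(x)},\qquad
\beta_2=\frac1{K^2}\sum_x\frac{(q^y-q^0)(x)\,(q^{y'}-q^0)(x)}{p_*(1,x)}.$$

Both are bilinear in $(y,y')$. We have $|\beta_1|\le\rho^2$, and (3) gives $|\beta_2|\le4\rho^2/K^2$.

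Let $\tau$ be the total variation distance between the laws of these data for $y\sim\pi_0$ and $y\sim\pi_1$. By Cauchy–Schwarz,

$$4\tau^2\le\iint(1+\beta_1)^m(1+\beta_2)^{mK}\,d(\pi_0-\pi_1)(y)\,d(\pi_0-\pi_1)(y').$$

Expand the powers. The term $\beta_1^r\beta_2^{r'}$ is a polynomial of degree $r+r'$ in $y$, so it integrates to zero when $r+r'\le5D$. The product measure has total variation norm at most 4, and $m\rho^2=D/16$. Therefore

$$\tau^2\le\sum_{\substack{r\le m\\ r+r'>5D}}\frac{(D/16)^r}{r!}\,\frac{(D/(4K))^{r'}}{r'!}.$$

If $D=m$, every term has $r'>4$, and the sum is at most $K^{-4}e^{5D/16}\le K^{-3}$. If $D=\log K$, multiply each term by $e^{r+r'-5D}\ge1$. The sum is then at most $\exp(-5D+5eD/16)\le K^{-3}$.

Thus $\tau\le K^{-3/2}$. Averaging over the other types and summing over the $N$ changes, we find that the data in the two experiments are within total variation distance $K^{-1/2}$.

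By Section 3.3, experiment 0 satisfies the null hypothesis and experiment 1 satisfies (5), each with probability at least $1-K^{-1/3}$. The two worst-case errors of any test therefore sum to at least $1-2K^{-1/3}-K^{-1/2}$. This proves Theorem 2.2. ∎

## 4 A MATCHING TEST

To estimate $\Psi(v)$, we average estimates of $f_v(\mu_j)$ over the classes. Averaging removes their fluctuations but not their bias. We can therefore afford estimates as large as a small power of $K$, if this makes the bias small. We construct them first for complex exponentials, then for smoothed bounded functions, and finally for $f_v$.

### 4.1 Estimating a phase

LEMMA 4.1. *For every integer $n\ge1$ and real $T\in[1,n]$, there is a continuous function $A_T:\mathbb R^n\to\mathbb C$ with $|A_T|\le3(2e)^n$ and the following property. If $u_1,\dots,u_n$ are independent copies of a real variable $u$ with finite fourth moment, then*

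$$\big|\mathbf EA_T(u_1,\dots,u_n)-e^{iT\mathbf Eu}\big|\le C\,(T/n)^{3/2}\,\mathbf E(1+u^2)^2 .$$

**Proof.** For $|z|<1$, put

$$\chi(u)=\frac{1+iu}{1-iu},\qquad G(z,u)=\frac{1-z\chi(u)}{1+z\chi(u)}.$$

Since $|\chi(u)|=1$, we have $\operatorname{Re}G>0$ and $G(0,u)=1$. Also $|1-G|\le2$ for $|z|\le1/2$. The function

$$F(z)=\exp(-T\,\mathbf EG(z,u))=\sum_{r\ge0}F_rz^r$$

is thus analytic on the unit disc and bounded by one.

Let $\hat F_r$ be the Taylor coefficients of

$$\hat F(z)=e^{-T}\sum_{l=0}^n\frac{T^l}{l!}\prod_{b=1}^l\big(1-G(z,u_b)\big).$$

Each factor vanishes at $z=0$, so $\mathbf E\hat F_r=F_r$ for $r\le n$. On $|z|=1/2$ we have $|\hat F|\le e^T$, and Cauchy's estimate gives $|\hat F_r|\le e^T2^r$.

For real $z\in[0,1)$, define

$$B(z)=\sum_{r<n}(z^r-z^{2n-r})\hat F_r .$$

Then $|B(z)|\le(2e)^n$. With the Poisson kernel $P_z(\theta)=\sum_{l\in\mathbb Z}z^{|l|}e^{il\theta}$ and the boundary values of $F$, we have the classical identity

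$$F(z)-\mathbf EB(z)=\sum_{r\ge0}z^{n+|r-n|}F_r=\frac{z^n}{2\pi}\int_0^{2\pi}F(e^{i\theta})e^{-in\theta}P_z(\theta)\,d\theta .$$

As $P_z$ is nonnegative with mean one, it follows that

$$|F(z)-\mathbf EB(z)|\le z^n.\tag{6}$$

Now substitute $z(w)=(1-w)/(1+w)\le e^{-2w}$, for $0<w\le1$. Then

$$G=\frac{w-iu}{1-iuw},\qquad\partial_wG=\frac{1+u^2}{(1-iuw)^2},\qquad\partial_w^2G=\frac{2iu(1+u^2)}{(1-iuw)^3}.$$

Write $M=\mathbf E(1+u^2)^2$. By dominated convergence, $\Phi(w)=F(z(w))$ extends to a twice continuously differentiable function on $[0,1]$, with

$$\Phi(0)=e^{iT\mathbf Eu},\qquad|\Phi''|\le(T^2+T)M\le2T^2M.$$

Take $\eta=(n/T)^{1/4}/(2n)\le1/2$, and set

$$A_T=2B(z(\eta))-B(z(2\eta)).$$

We have $|\Phi(0)-2\Phi(\eta)+\Phi(2\eta)|\le2\eta^2T^2M$. Together with (6), this bounds the bias by

$$2\eta^2T^2M+3e^{-2\eta n}=\tfrac12(T/n)^{3/2}M+3e^{-(n/T)^{1/4}}.$$

The inequalities $e^{-x}\le720x^{-6}$ and $M\ge1$ complete the proof. ∎

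### 4.2 Estimating a maximum of linear functionals

For a function $h$ on a Euclidean space, write $h_s(x)=\mathbf Eh(x+sZ)$, where $Z$ is a standard Gaussian vector.

THEOREM 4.2. *Let $v_1,\dots,v_L$ lie in the unit ball of a Euclidean space of any finite dimension, and let $n$ be an integer with $1\le n\le m/3$. There is a statistic $\hat f_v$ of $m$ points of that ball with $|\hat f_v|\le C\,30^n\sqrt{\log L}$ and the following property. For independent observations from any distribution on the ball, with mean $\mu$,*

$$|\mathbf E\hat f_v-f_v(\mu)|\le C\sqrt{\frac{\log L}{mn}}.$$

**Proof.** Form $2n+1$ disjoint blocks of $b=\lfloor m/(2n+1)\rfloor$ observations, with means $\zeta_0,\dots,\zeta_{2n}$. Put $\sigma=b^{-1/2}$, so that $2n/m\le\sigma^2\le6n/m$ and $\sigma\le1$. The norm $\|\zeta_1-\zeta_0\|$ has mean at most $\sqrt2\sigma$, and changes by at most $2/b$ when one observation changes. The bounded differences inequality therefore gives

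$$\mathbf E\|\zeta_1-\zeta_0\|^8\le C\sigma^8.\tag{7}$$

*Step 1: smoothed bounded functions.* Let $h$ be bounded and continuous, let $1\le T\le n$, and put $s=\sigma/(2T)$. We construct a statistic $S$ with

$$|S|\le9\cdot30^n\|h\|_\infty,\qquad|\mathbf ES-h_s(\mu)|\le C(T/n)^{3/2}\|h\|_\infty.\tag{8}$$

Work in the complex space $L^2$ of the law of $Z$. Define

$$A(Z)=A_T\Big(\frac{\langle Z,\zeta_1-\zeta_0\rangle}\sigma,\dots,\frac{\langle Z,\zeta_n-\zeta_0\rangle}\sigma\Big).$$

Define $A'$ in the same way, with $\zeta_{n+1},\dots,\zeta_{2n}$ in place of $\zeta_1,\dots,\zeta_n$. Given $\zeta_0$, these are independent random elements of $L^2$ with a common mean $\psi$.

Put $\theta=(\mu-\zeta_0)/(2s)$ and $\psi_*(Z)=e^{i\langle Z,\theta\rangle}$. Apply Lemma 4.1 conditionally on $Z$ and $\zeta_0$. Jensen's inequality and (7) give

$$\mathbf E\|\psi-\psi_*\|_{L^2}^2\le C(T/n)^3\,\mathbf E\Big(1+\frac{\langle Z,\zeta_1-\zeta_0\rangle^2}{\sigma^2}\Big)^4\le C(T/n)^3.\tag{9}$$

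Let $U$ be the unitary operator on $L^2$ that multiplies each Hermite polynomial of total degree $r$ by $(-i)^r$. The generating function of the Hermite polynomials shows that

$$(U\psi_*)(Z)=e^{\langle Z,\theta\rangle-\|\theta\|^2}.$$

Hence $|U\psi_*|^2$ is the density of $\mathcal N(2\theta,I)$ with respect to $\mathcal N(0,I)$. Since $\zeta_0+2s\theta=\mu$,

$$\mathbf E_Z\big[h(\zeta_0+sZ)\,|U\psi_*(Z)|^2\big]=h_s(\mu).$$

Now set

$$S=\operatorname{Re}\,\mathbf E_Z\big[h(\zeta_0+sZ)\,(UA)(Z)\,\overline{(UA')(Z)}\big].$$

This is a function of the observations alone. Unitarity gives $|S|\le\|h\|_\infty\|A\|_{L^2}\|A'\|_{L^2}$, which proves the first bound in (8). Conditional independence gives

$$\mathbf E[S\mid\zeta_0]=\mathbf E_Z\big[h(\zeta_0+sZ)\,|U\psi(Z)|^2\big].$$

This differs from $h_s(\mu)$ by at most $\|h\|_\infty\|\psi-\psi_*\|_{L^2}(2+\|\psi-\psi_*\|_{L^2})$. Taking expectations and using (9) proves the second bound in (8).

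*Step 2: decomposition into scales.* Write $f=f_v$. Convexity and the Gaussian maximal inequality give

$$0\le f_s-f\le s\sqrt{2\log L}.\tag{10}$$

Let $J=\lfloor\log_2n\rfloor$ and $s_j=\sigma2^{-j-1}$, and put $h^{(j)}=f_{s_j}-f_{\sqrt7s_j}$. Variances add under repeated smoothing, so

$$f_{\sqrt2s_J}=f_{\sqrt2s_0}+\sum_{j=1}^J\big(h^{(j)}\big)_{s_j}.\tag{11}$$

By (10), the left side is within $C\sigma\sqrt{\log L}/n$ of $f$, and $\|h^{(j)}\|_\infty\le C\sigma2^{-j}\sqrt{\log L}$.

Estimate the $j$th summand at $\mu$ by Step 1, with $T=2^j$. The biases sum to at most

$$C\sigma\sqrt{\log L}\,\sum_{j=1}^J2^{-j}(2^j/n)^{3/2}\le C\sigma\sqrt{\log L}/n.$$

Estimate the first term on the right of (11) by evaluating it at the sample mean. Since $f$ is 1-Lipschitz, the Hessian $\nabla^2f_s(x)=s^{-1}\mathbf E[\nabla f(x+sZ)Z^\top]$ has operator norm at most $1/s$. The sample mean is unbiased and has mean squared error at most $1/m$. Taylor's theorem thus bounds this bias by $C/(m\sigma)$.

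Let $\hat f_v$ be the sum of these estimates. Both $\sigma/n$ and $1/(m\sigma)$ are at most $C/\sqrt{mn}$, which proves the bias bound. The bound on $|\hat f_v|$ follows from (8) and (10). ∎

COROLLARY 4.3. *Consider bounded estimators of $f_v(\mu)$ from $m$ observations in a Euclidean unit ball. For the worst dimension and the worst $v_1,\dots,v_L$ in that ball, the smallest achievable maximum bias is of order $\min\{1/\sqrt m,\ \sqrt{\log L}/m\}$.*

**Proof.** For the upper bound, evaluate $f_v$ at the sample mean, or use Theorem 4.2 with $n=\lfloor m/3\rfloor$ when $m\ge3$.

For the lower bound, use Section 3 with orthonormal feature vectors and with $K$ so large that $D=m$. The mean of any statistic under $(q^y)^{\otimes m}$ is a polynomial of degree at most $m$ in $y$, so its averages under $\pi_0$ and $\pi_1$ agree. By (4), the averages of the target differ by at least $\kappa d/48$. By (5), this has the claimed order. ∎

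### 4.3 The test

It remains to maximize over witnesses. Algorithm 1 does so over a finite set, chosen from a reserved part of the data.

---

**Algorithm 1** Bias-corrected schema discrepancy

**Input:** kernel $k$, $m$ observations from each $q_j$, and $mK$ observations from $p$

1. If $\log L\ge D/200$, or $K$ is below a sufficiently large absolute constant, return $\hat\Delta_{\rm emp}$.
2. Reserve one observation from each fine class and $K$ coarse observations. Let $\hat\Sigma$ be $K^{-1}$ times the sum of $\phi(x)\otimes\phi(x)$ over these $2K$ points.
3. Let $\Pi$ project onto the leading $R=\lceil K^{2/5}\rceil$ eigenvectors of $\hat\Sigma$, or onto its range if the rank is smaller.
4. Choose a $K^{-1}$-net $V$ of $\mathcal B\cap\Pi\mathcal H$ with $|V|\le(3K)^R$.
5. For each $v\in V^L$, compute from the unreserved data
$$\hat\Psi(v)=\sum_a\langle v_a,\hat\nu_a\rangle-\frac1K\sum_j\hat f_{v,j}.$$
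Here $\hat f_{v,j}$ is the statistic of Theorem 4.2 with $n=\lfloor D/100\rfloor$, applied to the $m-1$ vectors $\Pi\phi(x)$ of class $j$.

**Output:** $\hat\Delta=\max_{v\in V^L}\hat\Psi(v)$

---

**Proof of Theorem 2.3.** If the algorithm stops at line 1, then $\varepsilon\ge c/\sqrt m$. The claim follows from (1) and Markov's inequality.

Otherwise $D>200\log2$. It follows that $n\ge D/200$, $1\le n\le(m-1)/3$, $L\le K^{0.005}$ and $30^n\le K^{0.035}$.

*Projection.* Let $\Sigma=\mathbf E\hat\Sigma$. Independence gives $\mathbf E\|\hat\Sigma-\Sigma\|_{\rm HS}^2\le2/K$. With probability at least $1-2K^{-1/5}$, we therefore have $\|\hat\Sigma-\Sigma\|_{\rm HS}\le K^{-2/5}$. Condition on reserved data for which this holds.

Since $\operatorname{tr}\hat\Sigma\le2$, every $w\in\mathcal B$ with $\Pi w=0$ satisfies

$$\langle w,\Sigma w\rangle\le2/R+K^{-2/5}\le3K^{-2/5}.$$

For $v\in\mathcal B^L$, put $w_a=v_a-\Pi v_a$. Then

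$$\begin{aligned}|\Psi(v)-\Psi(\Pi v)|&\le\mathbf E_p\max_a|w_a(X)|+\frac1K\sum_j\mathbf E_{q_j}\max_a|w_a(X)|\\&\le2\Big(\sum_a\langle w_a,\Sigma w_a\rangle\Big)^{1/2}\le4\sqrt L\,K^{-1/5}.\end{aligned}$$

Also $|\Psi(v)-\Psi(v')|\le2\max_a\|v_a-v'_a\|$. Lemma 2.4 now gives, for large $K$,

$$\Big|\max_{v\in V^L}\Psi(v)-\Delta\Big|\le4\sqrt L\,K^{-1/5}+\frac2K+\sqrt{\frac LK}\le K^{-0.19}.\tag{12}$$

*Bias.* For $v\in V^L$ we have $f_v(\mu_j)=f_v(\Pi\mu_j)$. Conditionally on the reserved data, Theorem 4.2 yields

$$|\mathbf E\hat\Psi(v)-\Psi(v)|\le C\sqrt{\frac{\log L}{mD}}=C\varepsilon.\tag{13}$$

*Fluctuations.* Each of the two terms of $\hat\Psi(v)$ is an average of at least $K$ independent variables bounded by $C\,30^n\sqrt{\log L}$. Apply Hoeffding's inequality and a union bound over $V^L$. With probability at least $1-1/K$, and for large $K$,

$$\max_{v\in V^L}|\hat\Psi(v)-\mathbf E\hat\Psi(v)|\le C\,30^n\sqrt{\log L}\,\sqrt{\frac{RL\log K}K}\le K^{-1/4}.\tag{14}$$

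Finally, $m\le K^{1/3}$ implies $\varepsilon\ge cK^{-1/6}/\sqrt{\log K}\ge K^{-0.19}$ for large $K$. Adding (12), (13) and (14) gives $|\hat\Delta-\Delta|\le C\varepsilon$, with probability at least $1-2K^{-1/5}-1/K\ge0.95$. ∎

## 5 DISCUSSION AND CONCLUSIONS

The extension of MMD to complex correspondences proposed by Borgwardt *et al.* (2006) is possible, but its sensitivity is governed by the size of the individual classes. Under the conditions of Table 1, adding fine classes helps only through a factor $\sqrt{\log K}$, and stops helping once $\log K$ exceeds $m$. Minimizing the empirical MMD attains the optimal rate when $\log L$ is at least of order $\min\{m,\log K\}$. With fewer coarse classes, bias correction attains a better rate, by a factor of up to order $\sqrt m$.

The results have three limitations. First, for $m>K^{1/3}$, Theorem 2.2 and inequality (1) still hold, but they leave a gap of order $\sqrt{\log K/\log L}$. Second, the hard instances have overlapping class distributions and coarse classes of unequal, possibly zero, weight. They do not settle the case in which the correspondence is known to be a bijection, or in which the classes are known to be well separated. Third, Algorithm 1 searches an exponentially large net and has large constants. Whether the same rate can be reached in time polynomial in $K$, $L$ and $m$ remains open.
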